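# The Lyapunov Exponents of Integer Matrices of Fixed Size Are Discrete When the Probabilities Are Rational

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the values taken by the largest Lyapunov exponent of a random product of integer matrices. Fix the size of the matrices, their number, and positive rational probabilities. We show that only finitely many values then lie below any given bound, although no algorithm can approximate the exponent. The matrices may be singular or reducible. If one probability is irrational and the size is at least two, the values are dense in $[0,\infty)$. We also show that, for integer matrices that are not mortal and are strongly irreducible over $\mathbb C$ on both sides, the joint spectral radius is at most a fixed power of the Lyapunov spectral radius. The power depends only on the size and the probabilities.

## 1. Introduction

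A bound on the spectral radius of an integer matrix bounds the coefficients of its characteristic polynomial. Hence only finitely many numbers below a given bound are spectral radii of $n\times n$ integer matrices. This is the simplest instance of Northcott's finiteness theorem [N]. In this paper we ask which extensions of the spectral radius to several matrices keep this property.

Let $\Sigma=(A_1,\dots,A_m)$ be a tuple of $n\times n$ matrices, and write $A_w=A_{i_1}\cdots A_{i_k}$ for a word $w=i_1\cdots i_k$. The *joint* and *lower spectral radii* are

$$\bar\rho(\Sigma)=\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k},\qquad \underline\rho(\Sigma)=\lim_{k\to\infty}\min_{|w|=k}\|A_w\|^{1/k}.$$

Let $P=(p_1,\dots,p_m)$ be a probability vector, always assumed to have positive entries, and draw the letters of $w$ independently according to $P$. The *largest Lyapunov exponent* and the *Lyapunov spectral radius* are

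$$\lambda(\Sigma,P)=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|A_w\|,\qquad \rho_P(\Sigma)=e^{\lambda(\Sigma,P)}.$$

Thus $\underline\rho\le\rho_P\le\bar\rho$.

We call $\Sigma$ *mortal* if some $A_w$ is zero. For integer matrices, $\underline\rho$ and $\rho_P$ vanish in the mortal case and are at least one otherwise. Tsitsiklis and Blondel [TB] used this gap to prove that neither quantity can be approximated by an algorithm. Mortality is now known to be undecidable even for $2\times2$ matrices [QSDL]. These results say nothing about how the values above one are distributed.

For the two extreme quantities our question is easily answered. The joint spectral radius is determined by the traces of the products [BW], and all these traces are determined by those with $|w|<2n^2$ (see [BR]). The latter are integers of modulus at most $n\bar\rho^{|w|}$. So, for fixed $n$ and $m$, only finitely many values of $\bar\rho$ lie below any bound. The lower spectral radius behaves differently. For the pair $\operatorname{diag}(2,1)$, $\operatorname{diag}(1,a)$ with $a\ge2$ we have

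$$\log\underline\rho=\frac{\log2\,\log a}{\log 2+\log a},$$

which increases to $\log 2$.

The Lyapunov exponent is less accessible. Its exact calculation is an old problem of Kingman [K], and a bound on it does not bound the traces. For example, if $U\in SL_2(\mathbb Z)$ is hyperbolic, the pair $U^a,U^{-a}$ with equal probabilities has exponent zero for every $a$.

In our first result (Theorem 1) we show that $\rho_P$ nevertheless has the finiteness property when $P$ is rational. For fixed $n$ and $P$ it takes at most $R^C$ values in $[0,R]$, for all $R\ge2$. No assumption is made on the integer matrices. If $P$ is not rational and $n\ge2$, the values are dense in $[1,\infty)$. One corollary is that, for rational $P$ and nonsingular integer matrices of a fixed size, the exact comparison of $\rho_P$ with any fixed real number is decidable.

In our second result (Theorem 2) we reverse the inequality $\rho_P\le\bar\rho$. If the integer matrices are not mortal and are strongly irreducible, in the two-sided sense defined in Section 6, then $\bar\rho\le\rho_P^{\,C}$ with $C=C(n,P)$. Here $P$ need not be rational. Both proofs use a compactness argument and give no value for the constants.

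We know of no earlier work on these two statements. Positivity and continuity of the exponent for irreducible families of invertible matrices go back to Furstenberg [F] and to Furstenberg and Kifer [FK], under suitable hypotheses. Breuillard's height gap theorem [Br] and the spectral gap and anti-concentration bounds of Becker and Breuillard [BB] are uniform in a stronger sense than our results. However, they concern invertible matrices, and their heights are built from the joint spectral radius.

Dujardin and Favre [DF] showed that the blow-up of the exponent in a meromorphic family in $SL_2(\mathbb C)$ is governed by a non-Archimedean exponent. We borrow from them the idea of passing to such a limit. Lemmas 4 and 5 supply what we need in higher dimension and for singular matrices. The use of invariant unions of subspaces in Section 2 follows the linear hull of Bell and Smertnig [BS]. Our main proposition is analogous to Ingram's theorem [I] that the critical height of a rational map controls its height in moduli space.

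## 2. Reduction to Full Systems

Our reduction turns independent products into Markovian ones, so we allow these from the start.

A *chain* is a finite strongly connected directed graph, with loops and multiple edges allowed, and with positive transition probabilities on its edges. Let $\pi_e$ be the stationary frequency of the edge $e$. The chain is *rational* if its transition probabilities are rational, and then so are the $\pi_e$.

A *system* $A$ on a chain assigns a space $V_q$ of row vectors of dimension $d_q$ to each vertex $q$, and a $d_p\times d_q$ matrix $A_e$ to each edge $e:p\to q$. We write $A_w$ for the product along a path $w$. A pair $(\Sigma,P)$ is a system with one vertex.

For complex matrices we use the spectral norm. We put $\lambda(A)=\inf_k k^{-1}\mathbb E\log\|A_w\|$, where $w$ is a stationary random path of length $k$. By Kingman's theorem [K], this is the almost sure growth rate from any initial vertex. The *transposed system* has the matrices $A_e^{\mathsf T}$ on the time-reversed chain, and has the same exponent.

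A subset of an $s$-dimensional vector space is *linearly dense* if it is not contained in a finite union of proper subspaces. We use three immediate properties of such a set.

- Its image under a surjective linear map is linearly dense.
- If it is split into finitely many parts, one part is linearly dense.
- It contains arbitrarily long sequences in *general position*, meaning that any $s$ terms form a basis.

A sequence of $s+1$ vectors in general position is a *frame*.

A system is *full* if all $d_q\ge1$ and, for all $p,q$, the products along paths from $p$ to $q$ are linearly dense among the $d_p\times d_q$ matrices. An *invariant family* is a choice of finite unions of subspaces $\mathcal U_q\subset V_q$ with $\mathcal U_pA_e\subset\mathcal U_q$ for all $e:p\to q$. It is *trivial* if all $\mathcal U_q=\{0\}$ or all $\mathcal U_q=V_q$.

**Lemma 1.** *Let $A$ be a system over an algebraically closed field, with all $d_q\ge1$. If neither $A$ nor its transpose has a nontrivial invariant family, then $A$ is full.*

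**Proof.** Let $\mathcal C_{pq}$ be the smallest finite union of subspaces containing the products from $p$ to $q$. It exists because Zariski closed sets satisfy the descending chain condition. Fixing one factor at a time shows that $\mathcal C_{pq}\mathcal C_{qq'}\subset\mathcal C_{pq'}$.

For $0\ne v\in V_p$ the sets $v\mathcal C_{pq}$ form a nonzero invariant family. Hence $vL=V_q$ for some subspace $L\subset\mathcal C_{pq}$. The same holds for column vectors.

Let $Z\in\mathcal C_{pq}$ be nonzero and of least rank $s$, over all $p,q$. Take a nonzero $v$ in $W=V_pZ$ and a subspace $L\subset \mathcal C_{qp}$ with $vL=V_p$. The maps $x\mapsto xYZ$, $Y\in L$, form a linear space of endomorphisms of $W$. They carry $v$ onto all of $W$, so this space has dimension at least $s$. If $s\ge2$, it contains a nonzero singular map, and the corresponding $ZYZ$ contradicts the choice of $Z$. Thus $s=1$.

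Multiplying $Z$ on both sides, we see that every $\mathcal C_{p'q'}$ contains all matrices of rank one. These form an irreducible variety that spans the space, so $\mathcal C_{p'q'}$ is the whole space. ∎

We will study sequences of systems, indexed by $j=1,2,\dots$. Fix a nonprincipal ultrafilter on these indices. The expressions "almost all $j$", $\lim_j$ and $O(\cdot)$ refer to this ultrafilter.

Let $\mathbb K$ consist of the sequences of algebraic numbers of bounded degree, two sequences being identified if they agree for almost all $j$. This is an algebraically closed field. A system $A$ over $\mathbb K$ is a sequence of systems $A^{(j)}$ on one chain. A *finite* list of polynomial equations and inequations holds in $\mathbb K$ exactly when it holds for almost all $j$.

Given numbers $T_j\ge1$, we call $A$ *admissible* if almost all $j$ have the following properties.

- **(a)** For every closed path $w$, the eigenvalues of $A_w^{(j)}$ are algebraic integers.
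- **(b)** $\lambda(\sigma A^{(j)})\le T_j$ for every automorphism $\sigma$ of $\overline{\mathbb Q}$.
- **(c)** $\lambda(A^{(j)})>-\infty$. In particular, no product $A^{(j)}_w$ vanishes.

**Lemma 2.** *For every admissible system there is a full admissible system that has the same exponent for almost all $j$. Its chain is rational if the original chain is rational.*

**Proof.** List the numbers of vertices of each dimension, from the largest dimension down. We use induction on this list, ordered lexicographically. By (c), all $d_q\ge1$. By Lemma 1, and after transposing if necessary, we may assume that $A$ has a nontrivial invariant family.

Suppose first that there is such a family in which every $\mathcal U_q$ is a subspace. Then $A$ is block triangular in suitable bases. The exponent of a block triangular system is the larger of the exponents of its two diagonal blocks. Indeed, conjugation makes the remaining block arbitrarily small, and $\lambda$ is upper semicontinuous. One diagonal block has the exponent of $A^{(j)}$ for almost all $j$. That block is admissible and smaller.

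Suppose now that there is no nontrivial family of subspaces, and let $(\mathcal U_q)$ be a nontrivial invariant family. Its spans are invariant, so $\mathcal U_q$ spans $V_q$. Form a graph whose vertices are the pairs $(q,U)$, with $U$ a maximal subspace of $\mathcal U_q$. For each $(p,U)$ and each $e:p\to q$, select a vertex $(q,U')$ with $UA_e\subset U'$. Draw an edge to it with the probability of $e$, and attach to this edge the restriction of $A_e$. Keep one recurrent class of this graph.

The sums of the retained subspaces above each $q$ form a nonzero invariant family of subspaces, so they equal $V_q$. Therefore $\|A_w\|$ is comparable to the largest norm of its restrictions to these subspaces. Every lift of a random trajectory is a random trajectory of the new chain. So, for almost all $j$, the exponents of all the conjugate systems are unchanged. Property (a) passes to restrictions.

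Finally, a vertex with $\mathcal U_q=V_q$ is replaced by one vertex of the same dimension, and any other vertex by vertices of smaller dimension. The list has therefore decreased. ∎

## 3. Estimates for Random Products

Let $h$ be the absolute logarithmic Weil height. We use the following standard facts [BG, Chapter 1].

- The heights of $x\pm y$, $xy$ and $x/y$ are at most $h(x)+h(y)+\log2$.
- A number $x\neq0$ of degree at most $D$ has a denominator at most $e^{Dh(x)}$, and its conjugates have moduli in $[e^{-Dh(x)},e^{Dh(x)}]$.
- The roots of a monic polynomial of bounded degree with coefficients of height at most $H$ have height $O(1+H)$.
- At most $e^{C(D)(1+H)}$ numbers have degree at most $D$ and height at most $H$.

Moreover, if $x$ and $y\ne0$ are algebraic integers in a number field, then

$$h(x/y)\le \operatorname{Av}_\sigma\log\max(|\sigma x|,|\sigma y|),\tag{1}$$

where $\operatorname{Av}_\sigma$ is the average over the complex embeddings of the field.

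Fix numbers $H_j\ge1$. The elements of $\mathbb K$ of height $O(H_j)$ form an algebraically closed subfield $\mathbb F$. In this section $N$ is a full system over $\mathbb F$ such that, for almost all $j$, no product $N_w^{(j)}$ vanishes. Choose number fields $K_j$ of a common degree $D$ containing the entries of $N^{(j)}$. Number their embeddings, so that $\sigma$ ranges over a fixed set of $D$ elements.

Fix a vertex $0$. Let $z$ be a nonempty closed path at $0$ for which the rank $r\ge1$ of $N_z$ is least. Factor $N_z=FG$, where $F$ has $r$ columns and $G$ has $r$ rows, over the field generated by the entries of $N$. For closed paths $w$ at $0$ put

$$B[w]=GN_wF.$$

Since $N_{zwz}=FB[w]G$ has rank $r$, the matrix $B[w]$ is invertible. Also $B[w]B[w']=B[wzw']$. Thus the $B[w]$ and the identity form a linearly dense monoid $\Gamma$.

We define a random *block* and an associated matrix $B$. With probability $1/2$ the block is empty and $B=I$. Otherwise we run the chain from $0$, and each time the path ends with $z$ we stop with probability $1/2$. The block is then a path $wz$, and $B=B[w]$.

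The support of $B$ is all of $\Gamma$. The length of a block has an exponential tail, and we denote its mean by $t$. Independent blocks concatenate to a trajectory of the chain, and a block traverses $e$ on average $t\pi_e$ times. Let $S_k=B_1\cdots B_k$ be the product associated with $k$ independent blocks.

For fixed $j$ and $\sigma$, the same formulas define complex matrices, which we denote by the same letters. These may be singular, because invertibility passes to almost all $j$ only for one $w$ at a time. Let $\Lambda_{j,\sigma}$ be their Lyapunov exponent. If the nonempty blocks are $w_1z,\dots,w_iz$, then $FS_kG=N_{zw_1z\cdots w_iz}$ and $S_k=GN_{w_1z\cdots zw_i}F$. So $S_k\ne0$, and the law of large numbers gives

$$\Lambda_{j,\sigma}=t\,\lambda(\sigma N^{(j)}).\tag{2}$$

There is also a constant $C_0$ such that, for almost all $j$ and all $\sigma$, a product over blocks of total length $\ell$ has

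$$\text{all its nonzero singular values in }[e^{-C_0\ell H_j},\,e^{C_0\ell H_j}].\tag{3}$$

Indeed, each of its minors has a denominator and conjugates bounded by $e^{O(\ell H_j)}$. Taking the field norm bounds a nonzero minor from below by $e^{-O(\ell H_j)}$. Singular values are ratios of norms of exterior powers, so (3) follows.

**Lemma 3.** *For each $\delta>0$ there are $L$ and $C_\delta\geq 0$ such that the following holds for almost all $j$. For all $\sigma$, all $l\ge L$ and all complex $r\times r$ matrices $X$,*

$$\Pr\big(\|XS_l\|<e^{-C_\delta H_j}\|X\|\,\|S_l\|\big)\le\delta.\tag{4}$$

**Proof.** We first work over $\mathbb K$ and adapt Furstenberg's argument on subspaces of maximal mass. Let $f_i(L)$ be the supremum of $\Pr(S_L\in U)$ over subspaces $U$ of matrices with $\dim U\le i$. We have

$$\Pr(S_{L+1}\in U)=\sum_{g\in\Gamma}\Pr(B=g)\Pr(S_L\in g^{-1}U),$$

so $f_i$ is nonincreasing. Also $f_0=0$. We claim that $f_i(L)\to0$ for all $i<r^2$.

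Otherwise take the least $i$ for which the limit $f$ is positive. Choose $U_L$ of dimension at most $i$ with $\Pr(S_L\in U_L)\to f$. The number of nonempty blocks is binomial, so the total variation distance between the laws of $S_L$ and $S_{L+1}$ tends to zero. The displayed identity then forces $\Pr(S_L\in g^{-1}U_L)\to f$ for every $g\in\Gamma$.

Take $Kr^2$ elements $g_a\in\Gamma$ in general position. For large $L$, no subspace can equal $g_a^{-1}U_L$ for $r^2$ indices $a$. It would contain an invertible matrix $x$, and then $U_L$ would contain the basis $(g_ax)$. We thus obtain $K$ distinct subspaces, each with probability tending to $f$. Their pairwise intersections have dimension less than $i$, so their probabilities tend to zero. Hence $Kf\le1$ for every $K$, a contradiction.

Now choose $L$ so that every proper subspace has probability less than $\delta/2$. Choose a finite set $\Omega$ of outcomes of the first $L$ blocks with probability greater than $1-\delta/2$. Pass to an index $j$ and an embedding $\sigma$, and condition on $Y=B_{L+1}\cdots B_l$.

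Some matrix unit $E$ satisfies $\|XEY\|\ge\|X\|\|Y\|/r$. Suppose that $r^2$ outcomes in $\Omega$ give products $Z_a$ that form a basis over $\mathbb K$. Then $E$ is a combination of the $Z_a$ with coefficients of modulus at most $e^{O(H_j)}$. So some $Z_a$ satisfies

$$\|XZ_aY\|\ge e^{-O(H_j)}\|X\|\|Y\|\ge e^{-O(H_j)}\|X\|\|Z_aY\|.$$

There are finitely many such bases. For a suitable $C_\delta$, the outcomes in $\Omega$ that belong to the event in (4) therefore contain no basis. They have probability less than $\delta/2$. ∎

The next lemma shows that rare drops of rank cannot lower the exponent by much.

**Lemma 4.** *Write $a_k=\mathbb E\log\|S_k\|$, for given $j$ and $\sigma$. There is $C_1$, and for each $0<\delta\le1$ there is $C'_\delta$, such that for almost all $j$ and all $\sigma$ and $k\ge1$,*

$$\Lambda_{j,\sigma}\ge\frac{a_k}{k}-\Big(\frac{C'_\delta}{k}+C_1\sqrt\delta\Big)H_j.$$

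**Proof.** Take $L$ and $C_\delta$ from Lemma 3, and let $l\ge L$. For $0\le i\le l$ put

$$X=S_k,\qquad Y_i=B_{k+1}\cdots B_{k+i},\qquad Y'_i=B_{k+i+1}\cdots B_{k+l},\qquad Y=Y_l.$$

Let $\ell_i$ be the total length of the first $k+i$ blocks. We will bound

$$\Delta=\big(\log\|X\|+\log\|Y\|-\log\|XY\|\big)/H_j.$$

Consider the events

$$\mathcal R_i:\ \operatorname{rank}XY_i<\operatorname{rank}Y_i,\qquad \mathcal B_i:\ \|XY\|<e^{-C_\delta H_j}\|XY_i\|\,\|Y'_i\|.$$

If $\mathcal B_0$ fails, then $\Delta\le C_\delta$. If $\mathcal B_i$ fails, then (3) and $\|Y\|\le\|Y_i\|\|Y_i'\|$ give $\Delta\le C_\delta+2C_0\ell_i$.

If $\mathcal R_i$ fails, then $XY_i$ and $Y_i$ have the same kernel on column vectors. By (3), every column $y$ satisfies

$$\|XY_iy\|\ge e^{-C_0(2\ell_i-\ell_0)H_j}\|Y_iy\|,$$

and so $\Delta\le2C_0\ell_i$.

The event $\mathcal B_l$ always fails. Using the first $i$ at which $\mathcal R_i$ or $\mathcal B_i$ fails, we obtain

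$$\Delta\le C_\delta+2C_0\Big(\ell_0\mathbf 1_{\mathcal B_0}+\sum_{i<l}(\ell_{i+1}-\ell_i)\mathbf 1_{\mathcal R_i\cap\mathcal B_i}\Big).$$

By (4), the first term in parentheses has mean at most $\delta kt$. The terms with $i>l-L$ have total mean at most $Lt$.

For $i\le l-L$, condition on the first $k+i$ blocks, which determine $\mathcal R_i$. By (4) and the Cauchy–Schwarz inequality, the $i$th term has mean at most $t_2\sqrt\delta\,\Pr(\mathcal R_i)$, where $t_2^2$ is the second moment of the block length. These probabilities are controlled by a telescoping sum:

$$\sum_i\Pr(\mathcal R_i)\le\sum_i\big(\mathbb E\operatorname{rank}S_i-\mathbb E\operatorname{rank}S_{i+k}\big)\le rk.$$

Thus $a_{k+l}\ge a_k+a_l-(C'_\delta+C_1k\sqrt\delta)H_j$ for all $l\ge L$. Iterating in $l$ proves the lemma. ∎

We also need a form of Furstenberg's positivity theorem that does not require local compactness. In the next lemma the field is either $\mathbb R$, with the spectral norm, or an ultrametric field, with the norm given by the largest entry. For an invertible $r\times r$ matrix put

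$$\psi(X)=\log\|X\|-\tfrac1r\log|\det X|.$$

In both cases $\psi$ is nonnegative and subadditive, and $\psi(X^{-1})\le(r-1)\psi(X)$.

**Lemma 5.** *Let $S_k$ be a product of $k$ independent invertible matrices with a common discrete law, and suppose that $\mathbb E\psi(S_1)<\infty$. Assume that there are $L$ and $C\geq0$ such that*

$$\Pr\big(\|XS_l\|<e^{-C}\|X\|\|S_l\|\big)\le\frac1{2r}$$

*for all $X$ and all $l\ge L$. If $\mathbb E\psi(S_k)=o(k)$, then $\psi$ is bounded on the monoid generated by the support.*

**Proof.** Put $b_l=\mathbb E\psi(S_l)$, and let $X$ be invertible. We always have $\psi(XS_l)\ge\psi(S_l)-(r-1)\psi(X)$. Outside the exceptional event we have $\psi(XS_l)\ge\psi(S_l)+\psi(X)-C$. Hence

$$\mathbb E\psi(XS_l)\ge b_l+\tfrac12\psi(X)-C\qquad(l\ge L).$$

Suppose that $\psi$ is unbounded, and let $\tau$ be the first $k$ with $\psi(S_k)\ge4C+4$. An element $g$ of the monoid with $\psi(g)\ge r(4C+4)$ almost surely occurs as $S_a^{-1}S_b$ for some $a<b$. Since $\psi(g)\le(r-1)\psi(S_a)+\psi(S_b)$, the time $\tau$ is almost surely finite.

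Choose $K$ with $\Pr(\tau\le K)\ge1/2$. Conditioning at time $\min(\tau,K)$ gives

$$b_l\ge\min_{1\le i\le K}b_{l-i}+1\qquad(l\ge L+K).$$

So $b_l$ grows linearly, a contradiction. ∎

## 4. Heights of Full Systems

Let $A$ be a full system over $\mathbb K$, and let $E_q$ be the space of $d_0\times d_q$ matrices. Choose in each $E_q$ a frame $x_0,\dots,x_s$ of products along paths from $0$ to $q$. As a basis of $E_q$, take the multiples of $x_1,\dots,x_s$ whose sum is $x_0$.

Right multiplication by $A_e$ maps $E_p$ to $E_q$. Write its matrix in these bases as $c_eM_e$, where $c_e$ is a scalar and some entry of $M_e$ equals one. The system $(c_eM_e)$ is isomorphic to the direct sum of $d_0$ copies of $A$, one for each row.

Let $c_w$ be the product of the $c_e$ along $w$. Let $\nu_j(w)$ be the average of $\log|\cdot|$ over the conjugates of $c_w^{(j)}$. This function is additive along paths.

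**Proposition.** *Let $A$ be full and admissible. Then:*

1. *The entries of the $M_e$ have height $O(T_j)$.*
2. *$\lambda(\sigma M^{(j)})\ge-O(T_j)$, uniformly in $\sigma$.*
3. *$|\nu_j(w)|=O(T_j)$ for each closed path $w$.*

**Proof.** Let $H_j$ be $T_j$ plus the largest height of an entry of the $M_e^{(j)}$. We first prove assertions 2 and 3 with $H_j$ in place of $T_j$. We then show that $H_j=O(T_j)$.

*Step 1: the scalars.* The system $M$ is defined over the algebraically closed field $\mathbb F$. Let $N$ be its restriction to a minimal nonzero invariant family of subspaces over $\mathbb F$. By Burnside's theorem, $N$ remains simple over $\mathbb K$. Since $M$ is a direct sum of copies of the simple system $(c_e^{-1}A_e)$, that system is isomorphic to $N$. After changing bases in the $V_q$, we therefore have $A_e=c_eN_e$.

Section 3 applies to $N$. We take the fields $K_j$ large enough to contain the $c_e^{(j)}$ and the entries of $M^{(j)}$. We have $\lambda(\sigma M^{(j)})=\lambda(\sigma N^{(j)})$ and

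$$\lambda(\sigma A^{(j)})=\lambda(\sigma N^{(j)})+\sum_e\pi_e\log|\sigma c_e^{(j)}|.\tag{5}$$

Lemma 4 with $k=\delta=1$, together with (2) and (3), gives $\lambda(\sigma N^{(j)})\ge-O(H_j)$. By (b) and (5), it follows that $\sum_e\pi_e\nu_j(e)\le O(H_j)$.

Let $w$ be a closed path. By (c), $A_w$ is not nilpotent, so $\operatorname{tr}A_w^i=c_w^i\operatorname{tr}N_w^i$ is nonzero for some $i\ge1$. This trace is an algebraic integer, so its norm has modulus at least one. Hence $\nu_j(w)\ge-O(H_j)$.

Subtracting a small multiple of the edge counts of $w$ from $\pi$ leaves a nonnegative circulation, which is a nonnegative combination of cycles. The lower bounds for these cycles and the upper bound for $\sum\pi_e\nu_j(e)$ give $\nu_j(w)\le O(H_j)$.

*Step 2: passage to the limit.* From now on we assume that $\lim_jT_j/H_j=0$, and we seek a contradiction. In particular $H_j\to\infty$.

Let $\mathbb F_0$ be the field of those $x\in\mathbb F$ with $x_j\in K_j$. For nonzero $x\in\mathbb F_0$ put

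$$\log|x|_\sigma=\lim_j\frac{\log|\sigma x_j|}{H_j},\qquad \hat h(x)=\lim_j\frac{h(x_j)}{H_j}.$$

Each $|\cdot|_\sigma$ is an ultrametric absolute value, and we write $\|\cdot\|_\sigma$ for the corresponding matrix norm. The function $\hat h$, with $\hat h(0)=0$, is subadditive under the four field operations.

Fix a path $u_q$ from $0$ to each vertex $q$. For $e:p\to q$ put

$$\nu(e)=\lim_j\big(\nu_j(u_p)+\nu_j(e)-\nu_j(u_q)\big)/H_j.$$

This limit is finite by Step 1, because the numerator is a difference of values of $\nu_j$ on two closed paths. Extend $\nu$ additively to paths. On closed paths it equals $\lim_j\nu_j/H_j$.

Suppose that $w$ is closed, that $x,y\in\mathbb F_0$ with $y\neq0$, and that $c_wx$ and $c_wy$ are algebraic integers for almost all $j$. Then (1) gives

$$0\le\hat h(x/y)\le\nu(w)+\operatorname{Av}_\sigma\log\max(|x|_\sigma,|y|_\sigma).\tag{6}$$

Let $\Lambda_\sigma=\lim_kk^{-1}\mathbb E\log\|S_k\|_\sigma$. By (3) and dominated convergence, $\lim_ja_k/H_j=\mathbb E\log\|S_k\|_\sigma$. Letting $k\to\infty$ and then $\delta\to0$ in Lemma 4, we get $\lim_j\Lambda_{j,\sigma}/H_j\ge\Lambda_\sigma$. Together with (b), (2) and (5), this yields

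$$\operatorname{Av}_\sigma\Lambda_\sigma+\mathbb E\,\nu(\text{block})\le0.$$

Let $\psi_\sigma$ be the function $\psi$ for $|\cdot|_\sigma$. The last inequality can be rewritten as

$$\operatorname{Av}_\sigma\lim_k\frac{\mathbb E\psi_\sigma(S_k)}k+\mathbb E\Big[\nu(\text{block})+\tfrac1r\operatorname{Av}_\sigma\log|\det B|_\sigma\Big]\le0.$$

The number $c_{wz}^r\det B[w]$ is, up to sign, a coefficient of the characteristic polynomial of $A_{wz}$. It is therefore an algebraic integer, and the expression in brackets is nonnegative by (6). So this expression vanishes for every block, and $\mathbb E\psi_\sigma(S_k)=o(k)$ for every $\sigma$.

Inequality (4) passes to the limit, since it can be tested on finite sets of outcomes. Lemma 5 now shows that each $\psi_\sigma$ is bounded on $\Gamma$. Consequently

$$\sup_w\Big(\nu(wz)+\operatorname{Av}_\sigma\log\|B[w]\|_\sigma\Big)<\infty.\tag{7}$$

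*Step 3: products do not cancel.* For an arbitrary path $w$ from $p$ to $q$, put

$$\varphi(w)=\nu(w)+\operatorname{Av}_\sigma\log\|N_w\|_\sigma.$$

We claim that $\varphi$ is bounded. If $w$ is closed, applying (6) to a nonzero trace of a power gives $\varphi(w)\ge0$. Since $\varphi$ is subadditive and any path can be closed by one of finitely many paths, $\varphi$ is bounded below.

For the upper bound, let $g$ be the first row of $G$ and $f$ the first column of $F$. Choose $Dd_p$ vectors $gN_u$ in general position, with $u$ running from $0$ to $p$. Any $d_p$ of them form a basis. So there is a constant $\gamma>0$ such that, for each $X$ and $\sigma$, all but at most $d_p-1$ of them satisfy $\|gN_uX\|_\sigma\ge\gamma\|X\|_\sigma$. Thus one of them works for all $\sigma$ at once.

Repeating this argument on the right, we find $u$ and $u'$ in fixed finite lists, and a constant $\gamma'>0$, such that

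$$|gN_uN_wN_{u'}f|_\sigma\ge\gamma'\|N_w\|_\sigma\quad\text{for all }\sigma.$$

The left side is the absolute value of an entry of $B[uwu']$. So (7) bounds $\varphi$ above.

If $u$ and $w$ are consecutive paths, the $D$ numbers $\log\|N_u\|_\sigma+\log\|N_w\|_\sigma-\log\|N_{uw}\|_\sigma$ are nonnegative and have a bounded average. Hence, uniformly in $u$ and $w$,

$$\log\|N_{uw}\|_\sigma=\log\|N_u\|_\sigma+\log\|N_w\|_\sigma+O(1).\tag{8}$$

Now let $w$ be closed with $\operatorname{tr}N_w\ne0$. In an ultrametric field the trace is bounded by the largest eigenvalue, so $|\operatorname{tr}N_w|_\sigma\le\|N_w^i\|_\sigma^{1/i}$ for all $i\ge1$. Since $\varphi(w^i)/i\to0$, this and (6) give

$$\nu(w)+\operatorname{Av}_\sigma\log|\operatorname{tr}N_w|_\sigma=0.\tag{9}$$

The nonnegative numbers $\log\|N_w\|_\sigma-\log|\operatorname{tr}N_w|_\sigma$ thus have average $\varphi(w)$. So, uniformly in $w$,

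$$\log|\operatorname{tr}N_w|_\sigma=\log\|N_w\|_\sigma+O(1).\tag{10}$$

*Step 4: cross ratios have small height.* Fix $q$. Let $\mathcal X_q$ be the set of products of $N$ from $0$ to $q$, and $\mathcal Y_q$ the set of products from $q$ to $0$. They are linearly dense in two spaces of dimension $s=d_0d_q$, which are dual under $\langle x,y\rangle=\operatorname{tr}(xy)$. We claim the following.

$(*)$ *Given finitely many $y_1,y_2,\dots\in\mathcal Y_q$ and $\varepsilon>0$, there is a frame $x_0,\dots,x_s$ in $\mathcal X_q$ such that*

$$\langle x_a,y_b\rangle=\alpha_a\beta_b\theta_{ab},\qquad \hat h(\theta_{ab})\le\varepsilon,$$

*where all three factors are nonzero elements of $\mathbb F_0$. The same holds with the two sets exchanged.*

Discard the $x\in\mathcal X_q$ for which some $\langle x,y_b\rangle$ vanishes. The remaining set is linearly dense. On it, the functions $\log|\langle x,y_b\rangle/\langle x,y_1\rangle|_\sigma$ are bounded, by (8) and (10). Split the set into finitely many parts on which each of these functions varies by at most $\varepsilon$. One part contains a frame $x_0,\dots,x_s$. Put

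$$\xi=\langle x_a,y_b\rangle\langle x_0,y_1\rangle,\qquad \eta=\langle x_a,y_1\rangle\langle x_0,y_b\rangle.$$

The same four paths occur in $\xi$ and $\eta$. Let $v$ be the closed path obtained by concatenating those in $\eta$. Then $c_v\xi$ and $c_v\eta$ are algebraic integers, by (a). Also $|\xi|_\sigma\le e^\varepsilon|\eta|_\sigma$ for all $\sigma$. Now (6) and (9) give $\hat h(\xi/\eta)\le\varepsilon$. This proves $(*)$ with

$$\theta_{ab}=\xi/\eta,\qquad \alpha_a=\langle x_a,y_1\rangle,\qquad \beta_b=\langle x_0,y_b\rangle/\langle x_0,y_1\rangle.$$

The exchanged statement has the same proof.

*Step 5: the contradiction.* The elements with $\hat h=0$ form a subfield $\Bbbk$ of $\mathbb F_0$. The frame originally chosen in $E_q$ consists of multiples of elements of $\mathcal X_q$. After multiplying its associated basis by one scalar, we may take that basis to be defined over $\mathbb F_0$.

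Call a vector *constant* if it is a multiple of a vector with coordinates in $\Bbbk$. For covectors we use the dual basis. Below, the constants in $O(\varepsilon)$ depend only on $s$.

Every $x\in\mathcal X_q$ is constant. To see this, apply the exchanged form of $(*)$ to $x$ together with the original frame. We obtain a basis of covectors whose pairings with these $s+2$ vectors have $\hat h\le\varepsilon$, after both families are rescaled. The ratios of the coordinates of $x$ are unaffected by this rescaling. By Cramer's rule they are ratios of products of $s\times s$ determinants of the pairings. So they have $\hat h=O(\varepsilon)$ for every $\varepsilon$, and lie in $\Bbbk$.

Every $y\in\mathcal Y_q$ is constant too. Apply $(*)$ to a basis $y_1,\dots,y_s$ in $\mathcal Y_q$ and to $y_{s+1}=y$. Rescale the resulting frame so that its coordinates lie in $\Bbbk$, absorbing the scalars in the $\alpha_a$. There is a relation $\sum_a\gamma_ax_a=0$ with nonzero $\gamma_a\in\Bbbk$. Hence

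$$\sum_a\gamma_a\alpha_a\theta_{ab}=0\qquad(1\le b\le s).$$

This linear system has rank $s$, so Cramer's rule gives $\hat h(\alpha_a/\alpha_0)=O(\varepsilon)$. The pairings of $y/(\alpha_0\beta_{s+1})$ with the $x_a$ therefore have $\hat h=O(\varepsilon)$. So do its coordinates, which are $\Bbbk$-linear combinations of these pairings. Letting $\varepsilon\to0$ shows that $y$ is constant.

Finally, consider the map $x\mapsto xN_e$ from $E_p$ to $E_q$. Its image is spanned by $\mathcal X_pN_e\subset\mathcal X_q$. Its kernel is the annihilator of $N_e\mathcal Y_q\subset\mathcal Y_p$. Both are therefore defined over $\Bbbk$.

The image of $\mathcal X_p$ in the quotient by the kernel contains a frame. The induced isomorphism onto the image sends this frame of constant vectors to another frame of constant vectors. A projective transformation is determined by its action on a frame, so the map is a scalar multiple of one defined over $\Bbbk$.

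Since $M_e$ has an entry equal to one, all its entries lie in $\Bbbk$. This means that $H_j=T_j+o(H_j)$, contrary to the assumption made in Step 2. ∎

## 5. Discreteness of the Lyapunov Exponent

Let $\mathcal S(n,P)$ be the set of numbers $\rho_P(\Sigma)$, where $\Sigma$ ranges over all $m$-tuples of $n\times n$ integer matrices.

**Theorem 1.** *Let $P$ be a probability vector with positive entries.*

1. *If $P$ is rational, there is $C=C(n,P)$ such that $\mathcal S(n,P)\cap[0,R]$ has at most $R^C$ elements for every $R\ge2$.*
2. *If $P$ is not rational and $n\ge2$, then $\mathcal S(n,P)$ is dense in $[1,\infty)$.*

**Proof.** Let $P$ be rational. We claim that there is a constant $C$ with the following property. For every nonmortal $\Sigma$, the number $\lambda=\lambda(\Sigma,P)\ge0$ is the exponent of a system such that:

- the number of edges, the denominators of the transition probabilities and the dimensions are at most $C$;
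- the entries are algebraic, of degree at most $C$ and height at most $C(1+\lambda)$.

At most $e^{C'(1+\log R)}$ such systems are needed for $\lambda\le\log R$. Mortal tuples add only the value zero. So the claim implies the first part of the theorem.

If the claim is false, choose for each $j$ a tuple $\Sigma_j$ for which it fails with $C=j$. These tuples form an admissible system over $\mathbb K$, with $T_j=1+\lambda(\Sigma_j,P)$. By Lemma 2, we may replace it by a full admissible system $A$ on a rational chain. Let $c_e$ and $M_e$ be as in Section 4.

Choose a positive integer $b$ such that all $b\pi_e$ are integers. By Euler's theorem there is a closed path $w$ that traverses each edge $e$ exactly $b\pi_e$ times. Thus

$$\lambda(\sigma A^{(j)})=\lambda(\sigma M^{(j)})+\tfrac1b\log|\sigma c_w^{(j)}|.$$

By (b) and assertion 2 of the Proposition, all conjugates of $c_w^{(j)}$ have modulus at most $e^{O(T_j)}$.

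Choose $i\geq1$ with $\theta=\operatorname{tr}M_w^i\ne0$. By assertion 1, $\theta$ has height $O(T_j)$. The number $c_w^i\theta=d_0\operatorname{tr}A_w^i$ is an algebraic integer whose conjugates have modulus at most $e^{O(T_j)}$. It therefore has height $O(T_j)$, and so does $c_w$.

Let $c\in\mathbb K$ be a $b$th root of $c_w$. The system $(cM_e)$ lives on a fixed rational chain, and its entries have bounded degree and height $O(T_j)$. For almost all $j$ its exponent is $\lambda(\Sigma_j,P)$. This contradicts the choice of $\Sigma_j$ for large $j$.

For the second part, let $U=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with spectral radius $u$, and take $A_i=U^{a_i}\oplus I_{n-2}$ with $a_i\in\mathbb Z$. Then

$$\lambda(\Sigma,P)=\Big|\sum_ip_ia_i\Big|\log u.$$

The group $\sum_i\mathbb Zp_i$ contains $1$ and an irrational number, so it is dense in $\mathbb R$. ∎

**Remarks.** 1. Scalar matrices show that $\mathcal S(n,P)$ contains all nonnegative integers. The count in Theorem 1 is therefore bounded above and below by powers of $R$.

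2. The gap between $0$ and $1$ used in [TB] is followed by a gap above every value. Applying Theorem 1 to the exterior powers, whose exponents are the partial sums of the Lyapunov spectrum, also controls the lower exponents.

**Corollary 1.** *Fix $n$ and a rational $P$. There is $\varepsilon>0$ such that $\mathcal S(n,P)$ does not meet $(1,1+\varepsilon)$. For every $R$, the integer tuples with $\rho_P\le R$ have only finitely many Lyapunov spectra.*

3. As is pointed out in [TB], being able to approximate a spectral radius does not settle its exact comparison with a threshold. Discreteness removes this difficulty.

**Corollary 2.** *Fix $n$, a rational $P$ and a real number $R$. There is an algorithm that, given a tuple of nonsingular $n\times n$ integer matrices, decides whether $\rho_P$ is less than, equal to, or greater than $R$.*

**Proof.** By Theorem 1, some interval around $R$ contains no element of $\mathcal S(n,P)$ other than possibly $R$. It therefore suffices to approximate $\rho_P$ to a fixed accuracy.

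Put the tuple in block triangular form over the real algebraic numbers, with irreducible diagonal blocks. The exponent is the largest of their exponents. For each block,

$$\frac1k\min_{\|v\|=1}\mathbb E\log\|A_wv\|\le\lambda\le\frac1k\mathbb E\log\|A_w\|\qquad(|w|=k),$$

and both bounds can be computed to any accuracy. For an irreducible finite family of invertible real matrices, both converge to $\lambda$ ([FK]; see [BQ, Chapter 4]). ∎

The algorithm uses the length of the interval as a built-in constant. We do not claim that it can be constructed from $n$, $P$ and $R$.

## 6. Comparison with the Joint Spectral Radius

We call $\Sigma$ *strongly irreducible* if no finite union of proper subspaces of $\mathbb C^n$, other than $\{0\}$, is mapped into itself by all matrices of $\Sigma$, and if the same is true of the transposed tuple. For invertible matrices the two conditions are equivalent.

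**Theorem 2.** *Let $P$ be any probability vector with positive entries. There is $C=C(n,P)$ such that every nonmortal, strongly irreducible tuple $\Sigma$ of $n\times n$ integer matrices satisfies*

$$\rho_P(\Sigma)\le\bar\rho(\Sigma)\le\rho_P(\Sigma)^C.$$

**Proof.** We first show that $\log\bar\rho\le C(1+\lambda)$ for some $C$. Otherwise there are tuples $\Sigma_j$ with $\log\bar\rho(\Sigma_j)>jT_j$, where $T_j=1+\lambda(\Sigma_j,P)$. They form an admissible system $A$ with one vertex.

An invariant family for $A$ or its transpose is described by finitely many inclusions between subspaces. A nontrivial one would therefore contradict the strong irreducibility of $\Sigma_j$ for almost all $j$. By Lemma 1, $A$ is full.

The frames of Section 4 now consist of integer matrices, so $c_e^{(j)}$ and $M_e^{(j)}$ are rational. Every edge is a closed path. Assertions 1 and 3 of the Proposition thus give $\|c_e^{(j)}M_e^{(j)}\|\le e^{O(T_j)}$. These matrices are simultaneously similar to a direct sum of copies of $\Sigma_j$. Hence $\log\bar\rho(\Sigma_j)=O(T_j)$, a contradiction.

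This proves the theorem for tuples with $\lambda\ge1$. For the other tuples $\bar\rho$ is bounded. So there are finitely many possibilities for the traces of their products, as explained in the Introduction. An irreducible tuple is determined up to similarity by these traces. Only finitely many similarity classes remain, and it suffices to prove that $\lambda=0$ implies $\bar\rho\le1$.

Let $\lambda(\Sigma,P)=0$. Apply Section 3 to the constant sequence $N^{(j)}=\Sigma$, with $H_j=1$. The matrices $B[w]$ are rational and invertible. Their determinants are integers, being coefficients of characteristic polynomials of integer matrices up to sign. By (2) their exponent is zero, so

$$0\le\lim_k\frac{\mathbb E\psi(S_k)}k=-\frac1r\,\mathbb E\log|\det B|\le0.$$

Thus $|\det B[w]|=1$ for all $w$, and Lemmas 3 and 5 show that the $B[w]$ are bounded.

By irreducibility, the rows of finitely many matrices $GA_u$ span $\mathbb R^n$, and so do the columns of finitely many $A_{u'}F$. Since $GA_uA_wA_{u'}F=B[uwu']$, all products $A_w$ are bounded. Hence $\bar\rho\le1$. ∎

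**Remarks.** 1. Counting the possible traces gives a finiteness statement for the tuples themselves.

**Corollary 3.** *Fix $n$ and $P$. There is $C$ such that, for every $R\ge2$, the nonmortal, strongly irreducible integer tuples with $\rho_P\le R$ fall into at most $R^C$ similarity classes over $\mathbb C$.*

2. Irreducibility alone is not enough in Theorem 2. For $a\ge3$, the involutions

$$A_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad A_2=\begin{pmatrix}1&a\\0&-1\end{pmatrix}$$

have no common eigenvector. The product $A_1A_2$ has trace $a$, so $\bar\rho\ge\sqrt{a/2}$. On the other hand, a random product of even length is a power of $A_1A_2$ whose exponent performs a centered random walk. Thus $\rho_P=1$ for every $P$.

3. It would be of interest to make the constants in Theorems 1 and 2 explicit, and to determine how the gap in Corollary 1 shrinks as $n$ grows.
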